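# The Approximation Threshold of the Link Building Problem for Small Zapping Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Link Building problem asks for $k$ new links to a target node that maximize its PageRank. In terms of the zapping probability $c$, the best published approximation ratio is $\Theta(1/c)$, obtained by a greedy algorithm. We give a randomized polynomial time algorithm with ratio $c^{-1}(\log\frac1c)^{-\log_2 e+o(1)}$ as $c\to0$. We also show that the exponent $\log_2e=1.4426\ldots$ is optimal, assuming the Unique Games Conjecture, of which a proof was announced in 2026. Under this assumption, any larger exponent is NP-hard to achieve for every sufficiently small fixed $c$.

## 1 Introduction

PageRank [2] measures the importance of a node by how often a random surfer visits it. At each step the surfer follows a link with probability $\alpha$, and *zaps* to a random node with probability $c=1-\alpha$. A page owner who can acquire $k$ new incoming links, or *backlinks*, has to decide where they should come from. This is the Link Building problem.

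Backlinks help the target in two ways. They bring in surfers who start elsewhere, and they bring back surfers who have just left the target. A greedy algorithm captures the first effect within a constant factor. The second effect can multiply the PageRank by a factor of order $1/c$. We study how much of this factor an efficient algorithm can secure when $c$ is small.

### 1.1 Related Work and Contribution

Olsen [16] showed that Link Building is W[1]-hard and has no FPTAS unless P = NP. Olsen, Viglas and Zvedeniouk [18] (see also [17]) gave the algorithm r-Greedy, with approximation ratio $\frac{e}{(e-1)(1-\alpha^2)}$. They showed that its ratio is no better than $1/(1-\alpha^2)$, and they asked whether a PTAS exists. We know of no better published guarantee.

Versions of PageRank optimization without a global budget are solvable in polynomial time [5,8], while matching prescribed PageRank values is hard [9]. Choosing $k$ places at which to intercept a Markov chain is a submodular problem, studied in [11,20].

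Throughout, let
$$L=\log_2(1/c),\qquad \Lambda=\log_2L,\qquad\text{so that}\quad e^{\Lambda}=L^{\log_2e}.$$
Sect. 2 describes the effect of backlinks by a single Markov chain. In Sect. 3.1 we give a randomized algorithm with ratio $c^{-1}L^{-\log_2e+o(1)}$. This improves on r-Greedy by an unbounded factor as $c\to0$. In Sect. 3.2 we prove, assuming the Unique Games Conjecture (UGC) [12], that the ratio $c^{-1}L^{-\log_2e-o(1)}$ is NP-hard. A proof of the UGC appears in the recent preprint [19]. Both of our results are asymptotic in $c$, and we claim no numerical gain at $\alpha=0.85$.

The algorithm uses the random partitions of [3,7], constraints modeled on knapsack cover inequalities [4], and dependent rounding [21]. The reduction builds on the cyclic dictatorship tests of Svensson [22], Guruswami and Lee [10], and Lee [14], with the usual decoding of influences [13]. Those tests show that some path survives in a no-instance. We need a sharp bound on the probability that a random path survives, and obtain it by using heavy-tailed shifts.

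## 2 Background: PageRank and Trips

Let $G=(V,E)$ be an unweighted directed graph with $n\ge2$ nodes and a target $x$. A surfer that does not zap follows a uniformly random outlink. A sink is treated as linking to all nodes. The PageRank $\pi_x$ is the stationary probability of $x$. By [1, Proposition 2.1],
$$\pi_x=\frac cn\,z_{xx}\Big(1+\sum_{i\ne x}r_{ix}\Big),$$
where $r_{ix}$ is the probability of reaching $x$ from $i$ before zapping, and $1/z_{xx}$ is the probability that a surfer starting at $x$ zaps before returning.

Call $u\neq x$ a *candidate* if $(u,x)\notin E$. Run the surfer in $G$ until it zaps or arrives at $x$. Each time it leaves a candidate $u$ without zapping, *record* $u$ with probability $1/(\mathrm{outdeg}(u)+1)$. Adding backlinks from a set $S$ has the same effect as sending the surfer to $x$ whenever a node of $S$ is recorded. This holds for sinks too.

The recorded nodes, followed by the end state *lost* (a zap) or *home* (arrival at $x$), form a Markov chain. We call a run of this chain a *trip*. Visits and steps of a trip always refer to this chain.

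- An *$x$-trip* starts with the surfer at $x$.
- A *uniform trip* starts with the surfer at a uniformly random node. It is home at once if that node is $x$.
- A *trip from $u$* starts just after $u$ has been recorded, and this counts as a visit to $u$.

Every step leads to *lost* with probability at least $c/2$. All candidate sinks have the same transition probabilities. Define
$$f(S)=\Pr[\text{a uniform trip visits }S\text{ or ends at home}],$$
$$g(S)=\Pr[\text{an }x\text{-trip avoids }S\text{ and is lost}].$$
Then $f\ge1/n$ and $g\ge c$. The PageRank of $x$ after adding backlinks from $S$ is
$$\pi_x(S)=c\,f(S)/g(S).\tag{1}$$

## 3 The Link Building Problem

**Definition 1.** *The* LINK BUILDING *problem:*

- *Instance: A directed graph $G=(V,E)$, a node $x$ and a positive integer $k<n$.*
- *Solution: A set $S\subseteq V\setminus\{x\}$ of size $k$ for which $\pi_x(S)$ is maximum.*

By (1), $\pi_x(S)$ is nondecreasing in $S$, so we may work with sets of at most $k$ candidates. Fix an optimal such set $S^*$, with values $\pi^*,f^*,g^*$. The approximation ratio of $S$ is $\pi^*/\pi_x(S)$. Theorem 2 of [18] says that the output of r-Greedy satisfies
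$$\pi_x(S)\ge(1-1/e)\,\frac{g^*}{g(S)}\,\pi^*\ge(1-1/e)\,g^*\pi^*.\tag{2}$$
From now on, $c$ is rational and below a sufficiently small absolute constant.

### 3.1 An Algorithm Based on Linear Programming

The idea is as follows. By (2), we only need to handle instances with $g^*\le cL^2$. Along a lost trip, the probability of being lost under $S^*$ then climbs from about $c$ to $1$. On the scale $c2^j$, a node of $S^*$ can roughly double $j$. It can do more only if trips revisit it very often or it is a sink, and the algorithm can recognize such nodes. Apart from them, $S^*$ therefore contains about $\Lambda$ layers, each of which meets almost every lost trip. We can afford $\Lambda$ times the fractional weight of one layer, and rounding then misses a trip with probability about $e^{-\Lambda}$.

**Parameters.** We ignore the rounding of parameters to rationals. Put
$$\eta=\Lambda^{-1/3},\quad \varepsilon=L^{-2},\quad \delta=L^{-12},\quad K=\lceil\Lambda^3\rceil,\quad t_j=c2^j .$$
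A *level* is an integer $j\in[\Lambda^2,L/(2K)]$. Give the levels weights $\lambda_j$ proportional to $1/j$, with total weight $1$. The sum of $1/j$ over all levels is $\Lambda\ln2-O(\log\Lambda)$. Hence, for every level $j$,
$$\lambda([j,2j+60\Lambda])\le(1+\eta)/\Lambda,\qquad \lambda([j,3Kj])\le\eta^2.\tag{3}$$

**Clusters.** For candidates $u,v$, let $r(u,v)$ be the probability that a trip from $u$ visits $v$. Let $m_u$ be the expected number of visits to $u$ on a trip from $u$. Both are computed by solving linear systems. Since $r(u,w)\ge r(u,v)r(v,w)$, the distance
$$d(u,v)=1-r(u,v)r(v,u)$$
satisfies the triangle inequality.

Choose a radius uniformly in $[\varepsilon/2,\varepsilon]$ and a uniformly random order of the candidates. Assign each candidate to the first candidate within that radius of it. Candidates with the same assignment form a *cluster*. Clusters have diameter at most $2\varepsilon$. We write $C\in W$ if the trip $W$ visits the cluster $C$.

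**Gates.** The algorithm guesses an integer $j_0\in[-1,L]$. Define the *size* of a candidate by
$$s(u)=c\delta^3m_u\ \text{ for non-sinks},\qquad s(u)=\max\{c\delta^3m_u,\ t_{j_0}\}\ \text{ for sinks}.$$
At level $j$, a node $u$ is *heavy* if $s(u)\ge t_j$. The *gate* of an $x$-trip is its first heavy node, if there is one. The trip is *steep* if it has a gate $v$ and some $v'$ with $d(v,v')\le2\delta$ has $s(v')\ge t_{3Kj}$.

**The program.** Each cluster $C$ has nonnegative variables $y_C\le1$ and $w_C$, and nonnegative variables $a^j_C,b^j_C$ for each level $j$. They satisfy
$$\sum_C(y_C+w_C)\le k,\quad \sum_j\lambda_ja_C^j\le\eta^2(y_C+w_C),\quad \sum_j\lambda_jb^j_C\le\frac{1+2\eta}{\Lambda}(y_C+w_C).\tag{4}$$
Let $W$ be a lost $x$-trip and let $D$ be the cluster of its gate at level $j$. Its *defect* is
$$\mathrm{def}_j(W)=\begin{cases}\Big(1-y_D-\frac1K\sum_{C\in W}\big(\min\{y_C,1-y_D\}+w_C\big)\Big)^+&\text{if }W\text{ is steep},\\[2mm] \Big(1-a^j_D-\sum_{C\in W}b^j_C\Big)^+&\text{otherwise.}\end{cases}$$
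The term $a_D^j$ is omitted if there is no gate. Trips that end at home have defect $0$. The program maximizes
$$F=\mathbb E_{W\text{ uniform}}\min\Big\{1,\ \mathbf 1[W\text{ ends at home}]+\sum_{C\in W}y_C\Big\}$$
subject to (4) and $\sum_j\mathbb E\,\mathrm{def}_j\le2L^{-6}$.

We replace both expectations by sample averages. The objective is concave and the defects are convex, and auxiliary variables for the minima and positive parts give a linear program. A trip matters only through its end state and the order of its first visits, so it can be sampled by solving at most $n$ linear systems.

The number of variables, their ranges, and the bounds and Lipschitz constants of the integrands are all polynomial in $n$ and $L$. By Hoeffding's inequality and a union bound over a grid, $\mathrm{poly}(n,L)$ samples approximate both expectations within $L^{-6}/n$, simultaneously on all of (4), with probability at least $1/2$.

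**Rounding.** Given a level $j$ and $\theta\in[\varepsilon,\eta]$, set $\hat y_C=1$ if $y_C\ge1-\theta$. Otherwise set
$$\hat y_C=\min\Big\{1,\ (1-6\eta)\Lambda b_C^j+\frac{a^j_C}\eta+\eta y_C+\frac{4\Lambda}{K\theta}\big(\min\{y_C,\theta\}+w_C\big)\Big\}.\tag{5}$$
We use dependent rounding [21] in the following form. Given numbers $q_C\in[0,1]$ with sum at most $k$, it selects at most $k$ indices in polynomial time. Each family $\mathcal A$ of indices is missed entirely with probability at most $\prod_{C\in\mathcal A}(1-q_C)$.

> **LP-Round**$(G,x,k)$
>
> Run r-Greedy. Then perform $\mathrm{poly}(n,L)$ independent trials:
> 1. Choose $j_0$ uniformly, and draw the clusters and the sample trips.
> 2. Solve the linear program. Abandon the trial if it is infeasible.
> 3. Draw $j$ from $\lambda$ and $\theta$ uniformly from $[\varepsilon,\eta]$. Abandon the trial if $\sum_C\hat y_C>(1+4\varepsilon)k$.
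> 4. Apply dependent rounding to $\hat y/(1+4\varepsilon)$. Let $S$ contain one arbitrary node of each selected cluster.
>
> Report the best set found, padded to size $k$.

**Fig. 1.** The algorithm.

**Theorem 1.** *For all sufficiently small rational $c$, LP-Round runs in time polynomial in $n$ and the encoding length of $c$. With probability at least $1-2^{-n}$, its output satisfies*
$$\frac{\pi^*}{\pi_x(S)}\le\frac1c\,e^{-\Lambda+O(\Lambda^{2/3})}=\frac1{c\,L^{\log_2e-o(1)}} .$$

*Proof.* If $g^*>cL^2$, then (2) suffices. Assume $g^*\le cL^2$.

By Lemma 4 below, with probability $\Omega(1/L)$ the sampled program is feasible and its solution has true values $F\ge f^*/2$ and $\sum_j\mathbb E\,\mathrm{def}_j\le3L^{-6}$. By Lemma 5 below, the trial then passes step 3 with probability at least $\varepsilon$. Conditioned on all this,
$$\mathbb Ef(S)\ge\bar f:=\eta f^*/10,\qquad \mathbb Eg(S)\le\bar g:=8e^{-(1-9\eta)\Lambda}.$$
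The variable $f(S)-\frac{\bar f}{2\bar g}g(S)$ is at most $1$ and has mean at least $\bar f/2$. It is therefore positive with probability at least $\bar f/2\ge\eta/(20n)$. In that event (1) gives $\pi_x(S)\ge c\bar f/(2\bar g)$. Since $\pi^*\le f^*$, the ratio is at most $20\bar g/(\eta c)$, as claimed. Each trial thus succeeds with probability $1/\mathrm{poly}(n,L)$. □

**Proof that the Program is a Relaxation.** The first lemma is the standard estimate of [3,7], combined with a bound on the size of balls.

**Lemma 1.** *A ball of radius $\rho\le\varepsilon/2$ meets more than one cluster with probability $O(L\rho/\varepsilon)$.*

*Proof.* Let $v$ be the center and $R$ the random radius. The ball is split only if the first node $z$ in the order with $d(z,v)\le R+\rho$ has $d(z,v)>R-\rho$. The $i$th closest node to $v$ plays this role with probability at most $4\rho/(\varepsilon i)$.

Only nodes within distance $1/2$ of $v$ matter. A trip from $v$ visits each of them with probability at least $1/2$, and it has expected length at most $2/c$. So there are at most $4/c$ such nodes, and summing over $i$ proves the lemma. □

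Let $h(u)$ be the probability that a trip from $u$ is lost without any further visit to $S^*$, and put $h(x)=g^*$. For a threshold $t$, a candidate $u$ is *high* if $h(u)\ge t$. The state *lost* is also high. A node $u\in S^*$ is *active* if
$$h(u)<t<m_uh(u)/\delta^2.$$
A trip is *crowded* if it visits at least $K$ distinct nodes of $S^*$.

**Lemma 2.** *Let $g^*\le cL^2$ and $c2^{\Lambda^2}\le t\le1$. Outside an event of probability $5\delta$, the following holds. If the $x$-trip is lost and not crowded, then its first high or active state occurs within $t/c$ steps, and it is either an active node or a high sink in $S^*$.*

*Proof.* Let $\tau\ge1$ be the first step whose state is high, active, home, or the $K$th distinct node of $S^*$. Start a *leg* at time $0$ and at each visit to $S^*$ before $\tau$. A leg runs up to and including the next visit to $S^*$ or the end state. A leg from $u$ ends in *lost* with probability $h(u)$.

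A leg from $u$ reaches a high state other than a sink of $S^*$ with probability at most $3h(u)/t$. To see this, stop the underlying surfer at the first moment of the leg when it zaps or stands on such a node $v$. From $v$, it leaves without zapping and without recording a node of $S^*$ with probability at least $\alpha/2\ge1/3$. The leg then ends in *lost* with probability $h(v)\ge t$.

Each $u\in S^*$ visited before $\tau$ has $m_uh(u)\le\delta^2t$. Given such a visit, $u$ starts at most $m_u$ legs in expectation. There are fewer than $K$ such nodes on any trip. Hence the expected sum of $h$ over the starts of all legs is at most
$$g^*+K\delta^2t\le\delta t.$$
It follows that the state at time $\tau$ is high and not a sink of $S^*$ with probability at most $3\delta$.

It also follows that this state is *lost* with probability at most $\delta t$. The latter probability is at least $(c/2)\mathbb E\tau$. Markov's inequality gives $\Pr[\tau>t/c]\le2\delta$. □

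A trip from $v$ splits into independent *excursions* at its visits to $v$. Each excursion fails to return with probability $1/m_v$.

**Lemma 3.** *Let $0<\rho<1$, and let $S_v$ be the set of nodes of $S^*$ at distance more than $\rho$ from $v$. Let $\beta$ be the probability that an excursion from $v$ visits $S_v$ and returns. Then either a trip from $v$ is crowded with probability at least $1-\rho$, or*
$$\beta+1/m_v\le3K/(\rho m_v).\tag{6}$$

*Proof.* For $u\in S_v$, let $\beta_u$ be the probability that an excursion visits $u$ and returns. The trip visits $u$ and later $v$ with probability $\beta_u/(\beta_u+1/m_v)$. Hence $d(u,v)=1/(1+\beta_um_v)$, and so $\beta_u<1/(\rho m_v)$.

If (6) fails, then $\beta\ge2K/(\rho m_v)$. As long as fewer than $K$ nodes of $S_v$ have been seen, the next excursion visits a new one and returns with probability at least $K/(\rho m_v)$. Each of the first $K$ waits for a new node therefore fails with probability at most $\rho/K$. □

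All candidate sinks have the same value $h_0\ge c/2$ of $h$. Call $j_0$ *correct* if it is the largest integer with $t_{j_0}\le h_0$. If there are no such sinks, every guess is correct. With a correct guess, at level $j$ and threshold $t_j$:

(∗) Every high sink is heavy. Every heavy node $v$ that is not high has $m_v\ge2^j/\delta^3$. Every node $u$ that is not heavy has $m_u<2^j/\delta^3$.

**Lemma 4.** *Let $g^*\le cL^2$ and let $j_0$ be correct. With probability at least $1/2$ over the clusters, (4) has a solution with $F\ge f^*$ and $\sum_j\mathbb E\,\mathrm{def}_j\le L^{-6}$.*

*Proof.* Let $N_j$ be the set of nodes that are active for $t_j$ and not heavy at level $j$. Put
$$\bar s(u)=\max\{s(u'):d(u,u')\le\delta\},\qquad A_j=\{u\in S^*:t_j\le\bar s(u)<t_{3Kj}\}.$$
With $n_C=|C\cap S^*|$, set
$$y_C=\min\{1,n_C\},\quad w_C=n_C-y_C,\quad a_C^j=|C\cap A_j|,\quad b^j_C=|C\cap N_j|+n_C/K.$$
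Clearly $F\ge f^*$. If $u\in N_j\cap N_{j'}$, then
$$\delta^2t_{j'}<m_uh(u)<2^j\delta^{-3}t_j,$$
so $j'<2j+60\Lambda$. If $u\in A_j\cap A_{j'}$, then $j'<3Kj$. Thus (3) implies (4).

Crowded trips have defect $0$. Fix $j$. We show that lost, uncrowded trips have defect $0$ outside an event of probability $O(KL^3\delta)$, taken over the trip and the clusters. We apply Lemma 3 at the gate, using the strong Markov property.

*Case 1: the trip is not steep.* Let $u\in S^*$ be the state given by Lemma 2 for $t=t_j$. If no gate occurs at or before $u$, then $u\in N_j$ by (∗), and the defect is $0$.

Otherwise let $v$ be the gate. We claim that $d(u,v)\le\delta$, outside an event of probability $\delta$. This is trivial if $u=v$. If $v$ precedes $u$, then $v$ is not high, so $m_v\ge2^j/\delta^3$. Apply Lemma 3 with $\rho=\delta$.

- Under its first alternative, the trip is uncrowded with probability at most $\delta$.
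- Under (6), the first $2^j$ excursions from $v$ all return and avoid $S_v$, except with probability $2^j\cdot3K/(\delta m_v)\le\delta$. The visit to $u$ occurs within $2^j$ steps, so $u\notin S_v$.

This proves the claim. Since $v$ is heavy and the trip is not steep, $u\in A_j$. By Lemma 1, $u$ lies in the cluster of $v$ except with probability $O(L^3\delta)$. Then $a_D^j\ge1$.

*Case 2: the trip is steep.* Let $v$ be the gate, let $v'$ be as in the definition of steepness, and put $\rho=9K\delta$. If $S^*$ has a node within distance $2\rho$ of $v$, then Lemma 1 gives $y_D=1$ except with probability $O(KL^3\delta)$.

So assume that it has none. Then all of $S^*$ is at distance more than $\rho$ from both $v$ and $v'$. If the first alternative of Lemma 3 holds for $v$ or $v'$, the trip is crowded except with probability $\rho+2\delta$. Assume therefore that (6) holds for both.

By (6), a trip from $v$ avoids $S^*$ on all its returning excursions with probability at least $\rho/(3K)=3\delta$. It visits $v'$ no later than its last visit to $v$ with probability at least $1-2\delta$. Hence $h(v)\ge\delta h(v')$.

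An excursion from $v'$ is lost immediately with probability at least $c/2$. So (6) gives $h(v')\ge(c/2)\cdot3\delta m_{v'}$. Since $j_0$ is correct, $h(v')\ge s(v')$. Therefore
$$h(v)\ge\delta\, t_{3Kj}\ge t_{2Kj}.$$

Apply Lemma 2 to the thresholds $t_{2ij}$ for $i=1,\dots,K$, discarding probability $5K\delta$. For each threshold, $v$ is high and outside $S^*$. So the state $u_i$ given by the lemma precedes $v$ and is not heavy at level $j$. By (∗) it is not a high sink, so it is active for $t_{2ij}$.

Also by (∗), $m_{u_i}/\delta^2<2^j\delta^{-5}\le2^{2j}$. Hence no $u_i$ is active for two of these thresholds. The nodes $u_1,\dots,u_K$ are thus distinct, contradicting that the trip is uncrowded.

Summing over the at most $L$ levels, the expected total defect is $O(KL^{-8})$. Markov's inequality completes the proof. □

**Analysis of the Rounding.**

**Lemma 5.** *Consider a solution of (4) with $\sum_j\mathbb E\,\mathrm{def}_j\le3L^{-6}$. The trial passes step 3 with probability at least $\varepsilon$. For every pair $(j,\theta)$ that passes,*
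$$\mathbb Ef(S)\ge\eta F/5,\qquad\mathbb Eg(S)\le8e^{-(1-9\eta)\Lambda}.$$

*Proof.* By (4), the first three summands in (5) have total mean at most $(1-2\eta)(y_C+w_C)$ over $j$. Moreover,
$$\mathbb E_\theta\frac{4\Lambda}{K\theta}\le\frac{4\Lambda\ln(1/\varepsilon)}{K(\eta-\varepsilon)}\le\eta.$$
If $y_C<1-\eta$, this gives $\mathbb E\hat y_C\le y_C+w_C$.

Now let $y_C\ge1-\eta$. The terms proportional to $w_C$ again contribute at most $w_C$. When (5) applies, the other terms have mean at most $1-2\eta+4\Lambda/K\le1-\eta$ over $j$. Formula (5) applies with probability at least $(1-y_C-\varepsilon)/\eta$. Hence
$$\mathbb E\hat y_C\le 1-(1-y_C-\varepsilon)+w_C\le(1+2\varepsilon)y_C+w_C .$$
So $\mathbb E\sum_C\hat y_C\le(1+2\varepsilon)k$, and the first claim follows from Markov's inequality.

Fix $(j,\theta)$. The defect of an $x$-trip exceeds $\varepsilon/2$ with probability at most $\varepsilon$. Consider a lost trip $W$ with defect at most $\varepsilon/2$. If some $C\in W$ has $\hat y_C=1$, then the selected clusters miss $W$ with probability at most $4\varepsilon$. Otherwise there are two cases.

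1. $W$ is not steep. Then $a_D^j<\eta$, so $\sum_{C\in W}b_C^j\ge1-2\eta$. This gives $\sum_{C\in W}\hat y_C\ge(1-8\eta)\Lambda$.
2. $W$ is steep. Then $\Delta=1-y_D>\theta\ge\varepsilon$, and
$$\sum_{C\in W}\frac{\min\{y_C,\theta\}+w_C}{\theta}\ge\sum_{C\in W}\frac{\min\{y_C,\Delta\}+w_C}{\Delta}\ge\frac K2.$$
This gives $\sum_{C\in W}\hat y_C\ge2\Lambda$.

In both cases $W$ is missed with probability at most $e^{-(1-9\eta)\Lambda}$.

When a trip first enters a selected cluster, it goes on to visit the chosen node with probability at least $1-2\varepsilon$. Hence $\mathbb Eg(S)\le7\varepsilon+e^{-(1-9\eta)\Lambda}$, and $\varepsilon\le e^{-\Lambda}$.

Finally, $\hat y_C\ge\eta y_C$ for every $C$. So any trip $W$ meets a selected cluster with probability at least $\frac\eta4\min\{1,\sum_{C\in W}y_C\}$. This gives $\mathbb Ef(S)\ge(1-2\varepsilon)\eta F/4$. □

### 3.2 A Matching Lower Bound

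A *unique game* consists of a biregular bipartite graph with sides $V_1,V_2$, a label set $[R]$, and a permutation of $[R]$ on each edge. Its *value* is the largest fraction of edges whose permutations are respected by a single labeling of the vertices. In its standard biregular form, the UGC says that for every $\gamma>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\gamma$ (*yes*) from value at most $\gamma$ (*no*). The parameters of Sect. 3.1 are not used in this section.

**Theorem 2.** *Assume the UGC. For every sufficiently small fixed rational $c$, it is NP-hard to approximate Link Building within*
$$\frac1{c\,L^{\log_2e+o(1)}},$$
*where $o(1)$ denotes a suitable function that tends to $0$ with $c$. This holds even for graphs without sinks.*

A *gadget* is a Markov chain on a finite set $Y$ of *sites*, with an initial distribution and an exit that is reached almost surely. Let $\omega(y)$ be the expected number of visits to $y$. The *length* of the gadget is $\sum_y\omega(y)$.

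Given $p:Y\to[0,1]$, let each visit to $y$ be a *hit* independently with probability $p(y)$. The *weight* of $p$ is $\sum_y\omega(y)p(y)$. Let $\varphi(p)$ be the probability of at least one hit, which is at most the weight. We identify sets of sites with their indicator functions.

In our gadgets, the probabilities and the numbers $\omega(y)$ take a bounded number of distinct values, each a ratio of polynomially bounded integers.

**Lemma 6.** *There is an absolute constant $C_0\ge1$ with the following property. Fix a large integer $B$, a sufficiently small $\gamma$ depending on $B$, and any $R$. A unique game can be turned in polynomial time into a gadget of length at most $\exp(B^{C_0})$ such that:*

*(a) In the yes case, some set of weight at most $1+1/B$ is missed with probability at most $\exp(-2^B)$.*

*(b) In the no case, every $p$ of weight $b\le B$ has $1-\varphi(p)\ge\exp(-(1+3/B)b-2/B)$.*

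*Proof of Theorem 2.* Let $m=\lceil\Lambda\rceil$. From one game with sufficiently small $\gamma$, build a *short* and a *long* gadget, with parameters
$$B_1=\lfloor m^{1/(2C_0)}\rfloor,\qquad B_2=2m.$$
Their lengths are at most $\ell_1=e^{\sqrt m}$ and $\ell_2=\exp(B_2^{C_0})$. Put
$$m_1=\lceil\log_2\log_2\ell_2\rceil=O(\log m),\qquad w=\lceil2m/B_1\rceil .$$

Split the sites into equally likely copies, so that for a polynomially bounded integer $N$ every long site has $\omega=1/N$ and every short site has $\omega=1/(wN)$. This preserves (a) and (b), because (b) allows fractional $p$. The budget is
$$k=(m+1+2m_1w)N=(1+o(1))mN.$$

*The graph.* There are two phases in series. The first has $m_1$ stages, each a copy of the short gadget. The second has $m$ stages, each a copy of the long gadget. Stage $i$ of either phase has *delay* $D_i=2^{2^{i-1}}$.

A *hub* is a node that links to $\Delta$ private relay nodes, each with one outlink. For a suitable polynomially bounded $\Delta\ge k/c^2$, the relays realize all the distributions below exactly.

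- Each site becomes a node whose only link goes to its own hub.
- In stage $i$, this hub leads back to the site with probability $1-1/D_i$. Otherwise it performs a transition of the gadget.
- Exiting a stage leads to the initial distribution of the next stage. The last stage exits to a final hub whose relays lead back to it.
- The target $x$ is a hub leading to the initial distribution of the first stage.

Finally, double the number of nodes by adding nodes whose only link goes to $x$. Then $f\ge\alpha/2$ always.

Without zapping, a site visit of the gadget takes $3D_i$ surfer steps on average. If the site has a backlink, the surfer gets past it with probability
$$\sum_{r\ge1}2^{-r}(1-1/D_i)^{r-1}/D_i=1/(D_i+1).$$

*Yes case.* Select the set from (a) in every stage. This is within the budget. A surfer that never zaps passes stage $i$ with probability at most
$$\frac1{D_i+1}+\exp(-2^B)\le\frac1{D_i},$$
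where $B\ge i$ is the parameter of the phase. Having entered a phase, it reaches stage $i$ with probability at most $\prod_{i'<i}D_{i'}^{-1}=2/D_i$. So it passes the first phase with probability at most $2/\ell_2$, and the second with probability at most $2c$.

Its expected time until it reaches $x$ or the final hub is at most
$$2+6m_1\ell_1+(2/\ell_2)\,6m\ell_2=e^{o(m)}.$$
Thus $g\le c\,e^{o(m)}+2c$, and (1) gives $\pi_x\ge e^{-o(m)}$.

*No case.* Let $|S|=k$. The sites in $S$ have weight at most $2m/w\le B_1$ in each short stage and at most $B_2$ in each long stage. Their total weight is at most $k/N$. By (b), a surfer that never zaps avoids them all with probability at least
$$\exp\big(-(1+3/B_1)k/N-2(m+m_1)/B_1\big)=e^{-(1+o(1))m}.$$
A hub or relay in $S$ is recorded before the first zap with probability at most $(k+1)/(c\Delta)\le2c$. No path of $G$ returns from $x$ to $x$. Hence $g\ge e^{-(1+o(1))m}-2c$, and $\pi_x\le c\,e^{(1+o(1))m}$.

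The gap between the two cases is $c^{-1}e^{-(1+o(1))\Lambda}$. □

**Amplifying a Weaker Gadget.** We derive Lemma 6 from a second-order estimate.

**Lemma 7.** *Lemma 6 holds with $C_0=7$ if (b) is replaced by:*

*(b′) In the no case, every $p$ has weight at least $\varphi(p)+\varphi(p)^2/2-1/B$.*

*Proof of Lemma 6.* Take the gadget of Lemma 7 with parameter $B^7$, and compose it with itself to depth $t=B^5$. The gadget of depth $d+1$ has sites $Y^{d+1}$. It replaces each visit to $u\in Y^d$ by a fresh run of the basic gadget on $\{u\}\times Y$. The numbers $\omega$ multiply, so the length is at most $\exp(B^{54})$.

If $Y^*$ is the set given by (a), then $(Y^*)^t$ has weight at most $(1+B^{-7})^t\le1+1/B$. It is missed with probability at most $t\exp(-2^{B^7})\le\exp(-2^B)$.

For (b), let $\varphi_u$ be the probability of a hit during one visit to a word $u\in Y^d$. Put $\Phi_d=\sum_{u\in Y^d}\omega(u)\varphi_u$. Then $0\le\Phi_0\le\dots\le\Phi_t=b$.

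Call $u$ *thick* if $\varphi_u\ge1/B$. By (b′),
$$\Phi_{d+1}-\Phi_d\ge\frac1{4B^2}\sum_{u\in Y^d\text{ thick}}\omega(u).$$
So at some depth $d<t$, the thick words have total weight at most $4B^2b/t\le1/B$. The event $\mathcal E$ that the walk at depth $d$ visits no thick word has probability at least $1-1/B$.

Let $X$ be the sum of $\varphi_u$ over the visits of this walk, so that $\mathbb EX=\Phi_d\le b$. Given the walk, the runs below its visits are independent. By Jensen's inequality conditioned on $\mathcal E$,
$$1-\varphi(p)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\,e^{-X/(1-1/B)}\big]\ge(1-1/B)\exp\big(-b/(1-1/B)^2\big).$$
This implies (b). □

**Construction of the Basic Gadget.**

*Proof of Lemma 7.* Let $H_q$ denote the $q$th harmonic number, and put
$$q=2^{B^3},\quad I=B^6,\quad \nu=2^{-3I}/q,\quad \kappa=(1+1/B)\nu/H_q .$$
Let $\mu$ be the distribution on $\{0,\dots,q\}$ with $\mu(i)=\kappa/i^2$ for $i\ge1$. Note that $\mu(0)\ge1/2$.

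A *state* is a triple $s=(v,z,j)\in V_1\times\mathbb Z_q^R\times\mathbb Z$. Initially $(v,z)$ is uniform and $j=1$. A step consists of three moves.

- $T$: Draw $\xi\sim\mu^R$, visit the site $(s,\xi)$, and add $\xi$ to $z$. Call the result $s+\xi$.
- $M$: Move to a random neighbor of $v$ in $V_2$, and then to a random neighbor of that vertex. Permute the coordinates of $z$ along both edges.
- $J$: Increase $j$ by $1$ with probability $\nu$.

The gadget exits when $j>q$. The pair $(v,z)$ stays uniform and is independent of the counter $j$. The length is $\ell=q/\nu=q^22^{3I}\le\exp(B^7)$.

*Yes case.* Fix a labeling of value at least $1-\gamma$. Select the sites with $z_i+\xi_i\ge q$, where $i$ is the label of $v$ and $0\le z_i<q$. Their weight is $\ell\kappa H_q/q=1+1/B$.

The walk uses a violated edge with probability at most $2\ell\gamma$. If it uses none, it misses the selected sites only if the increments of the labeled coordinate sum to less than $q$. These increments are independent with law $\mu$.

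The walk makes at least $(1-\frac1{4B})\ell$ steps, except with probability $\exp(-\Omega(q/B^2))$. In that many steps, count only the increments of size at most $q/4^B$. Since $H_{q/4^B}=(1-O(B^{-2}))H_q$, their expected sum is at least $(1+\frac1{2B})q$. By the Chernoff bound, their sum is below $q$ with probability $\exp(-\Omega(4^B/B^2))$. This proves (a) for large $B$ and small $\gamma$.

*No case.* We show that hits are often followed by further hits.

Let the chain run for all $j\in\mathbb Z$, with $p=0$ outside $1\le j\le q$. Give each state the measure $1/(\nu|V_1|q^R)$. For $1\le j\le q$ this is its expected number of visits. Integrals and inner products refer to this measure.

Regard $T,M,J$ as Markov operators, and put $Q=TMJ$. The three operators commute, since $\mu^R$ is invariant under permutations of coordinates. They are normal, and $M$ is positive semidefinite.

Let $b$ be the weight of $p$, let $\varphi=\varphi(p)$, and let $\Psi(s)$ be the probability of a hit when starting from $s$. A visit to $(s,\xi)$ is the last hit with probability
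$$a(s,\xi)=p(s,\xi)\big(1-MJ\Psi(s+\xi)\big).$$
With $\bar a=\mathbb E_\xi a$, we have $\Psi=\sum_{t\ge0}Q^t\bar a$ and $\int\bar a=\varphi$.

Let $K$ range over the $I$ numbers $2^i$ with $2I\le i<3I$. Put $F_K=MJQ^K\Psi\le MJ\Psi$. Since $a\le p$,
$$b-\varphi\ \ge\ \int\mathbb E_\xi\big[a(s,\xi)F_K(s+\xi)\big]\ =\ \sum_{t>K}\langle\bar a,Q^t\bar a\rangle+\int\mathbb E_\xi[aX],\tag{7}$$
where $X=F_K(s+\xi)-TF_K(s)$. We bound the two terms separately.

*Step 1: the last term of (7) has absolute value at most $1/(2B)$.*

Fix $j$, and write $F_v=F_K(v,\cdot,j)$. For fixed $(v,z)$, consider the Efron–Stein decomposition of $X$ in the coordinates of $\xi$ [15, Chapter 8]. Write $X=\sum_iX_i+X'$, where $X_i$ is the component on $\{i\}$.

We use a symmetry argument as in [6]. There is a $[0,1]$-valued function $\Gamma$ such that
$$F_v(z+\xi^0)=\mathbb E\big[\Gamma(z+\xi^0+\dots+\xi^K)\mid\xi^0\big],$$
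where $\xi^0,\dots,\xi^K$ are independent with law $\mu^R$. The function inside the expectation is invariant under permuting $\xi_i^0,\dots,\xi_i^K$, separately for each $i$. So the component of $X$ on a set $U\subseteq[R]$ corresponds to $(K+1)^{|U|}$ orthogonal components of that function, all of the same norm. The squared norms of all components sum to at most $1$. Hence
$$\sum_i\mathbb EX_i^2\le1/K,\qquad\mathbb EX'^2\le1/K^2.$$
Since $|X|\le1$, we have $X^4\le16(\sum_iX_i)^4+4X'^2$. The $X_i$ are independent and centered, so
$$\mathbb EX^4\le52/K^2+16\sum_i\mathbb EX_i^4.$$

For a function $\phi$ on $\mathbb Z_q^R$, let $\partial_i\phi$ be $\phi$ minus its uniform average over coordinate $i$. Norms of such functions refer to the uniform distribution. Replacing $F_v$ by $\partial_iF_v$ does not change $X_i$. Thus $\|X_i\|_4\le2\|\partial_iF_v\|_4$ when $z$ is uniform, and
$$\mathbb E_{v,z,\xi}X^4\le52/K^2+256\,\mathbb E_v\sum_i\|\partial_iF_v\|_4^4.\tag{8}$$

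We show that the last term tends to $0$ with $\gamma$, uniformly in $R$, $j$ and $p$. Let $T_\rho$ resample each coordinate uniformly with probability $1-\rho$. Since $\mu$ has full support modulo $q$, we can write $T=T_\rho T'$. Here $\rho\in(0,1)$ depends only on $B$, and $T'$ also adds independent, identically distributed increments.

As $K\ge2$, it follows that $F_v=T_\rho F'_v$, where $F'_v$ is an average over the neighbors $u\in V_2$ of $v$ of functions $\phi_u$, permuted along the edges. Each $\phi_u$ is $T_\rho$ applied to a $[0,1]$-valued function. Hence
$$\sum_i\|\partial_i\phi_u\|_2^2\le C_\rho:=\max_{d\ge1}d\rho^{2d}.$$
By convexity, the same bound holds for $F'_v$.

Label each $v$ by an index that maximizes $\|\partial_iF'_v\|_2$. Label each $u$ by $i$ with probability at least $\|\partial_i\phi_u\|_2^2/C_\rho$. By convexity again, the expected value of this labeling is at least $\mathbb E_v\max_i\|\partial_iF'_v\|_2^2/C_\rho$. Therefore
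$$\mathbb E_v\max_i\|\partial_iF'_v\|_2^2\le C_\rho\gamma.$$

The hypercontractive inequality [15, Chapter 10] gives $\|T_\rho\phi\|_r\le\|\phi\|_2$ whenever $r>2$ and $\rho\le(r-1)^{-1/2}q^{1/r-1/2}$. This condition holds for some $r\in(2,4]$ depending only on $B$. Since $|\partial_iF_v|\le1$, Jensen's inequality yields
$$\mathbb E_v\sum_i\|\partial_iF_v\|_4^4\le\mathbb E_v\sum_i\|\partial_iF_v'\|_2^r\le C_\rho(C_\rho\gamma)^{(r-2)/2}.$$

Finally, $\int\mathbb E_\xi a^{4/3}\le1$. By Hölder's inequality, the last term of (7) has absolute value at most $(\ell\max_j\mathbb EX^4)^{1/4}$. We have $\ell/K^2\le q^22^{-I}$, so (8) proves Step 1 for large $B$ and small $\gamma$.

*Step 2: the mean over $K$ of $\sum_{t>K}\langle\bar a,Q^t\bar a\rangle$ is at least $\varphi^2/2-1/q-1/B^2$.*

Write $\bar a=a_0+a_1$, where $a_0(j)$ is the average of $\bar a$ over $(v,z)$. Then
$$\langle\bar a,Q^t\bar a\rangle=\langle a_0,Q^ta_0\rangle+\langle a_1,Q^ta_1\rangle.$$
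The left side is nonnegative and sums over $t\ge0$ to $\langle\bar a,\Psi\rangle\le1$.

Let $j_0,j_1,\dots$ be the successive values of the counter. The terms for $a_0$ are nonnegative and have the finite sum
$$\mathbb E\sum_{t\le t'}a_0(j_t)a_0(j_{t'})\ge\frac12\,\mathbb E\Big(\sum_ta_0(j_t)\Big)^2\ge\frac{\varphi^2}2.$$
Each of these terms is at most $\langle a_0,a_0\rangle\le\nu$, because $\sum_ja_0(j)=\nu\varphi$. So dropping the terms with $t\le K$ costs at most $(K+1)\nu\le1/q$. We also see that the series for $a_1$ converges absolutely.

For $a_1$ we need to locate the spectrum of $Q$. Put $A=2\pi H_q=O(B^3)$, and consider the region
$$|1-\lambda|\le A(1-|\lambda|).\tag{9}$$
It contains $[0,1]$. It is closed under multiplication, since $|1-\lambda\lambda'|\le|1-\lambda|+|\lambda||1-\lambda'|$.

Let $\theta\in[-\pi,\pi]$ be a nonzero multiple of $2\pi/q$. The Fourier coefficient of $\mu$ satisfies $|1-\hat\mu(\theta)|\le\kappa H_q|\theta|$. Using $1-\cos y\ge2y^2/\pi^2$ on $[-\pi,\pi]$, we also get
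$$2(1-|\hat\mu(\theta)|)\ge1-|\hat\mu(\theta)|^2\ge2\mu(0)\sum_{1\le i\le\pi/|\theta|}\frac\kappa{i^2}\big(1-\cos(i\theta)\big)\ge\frac{\kappa|\theta|}\pi.$$
So $\hat\mu(\theta)$ satisfies (9). Hence so does every eigenvalue of $\zeta TM$, for $0<\zeta<1$. This is the purpose of the heavy tail of $\mu$.

Every $\lambda'$ in the spectrum of $J$ satisfies
$$|1-\lambda'|^2=\tfrac\nu{1-\nu}(1-|\lambda'|^2)\le4\nu(1-|\lambda'|).$$
For $\lambda$ in the spectrum of $\zeta Q$, put $\sigma=|1-\lambda|$ and $\tau=1-|\lambda|$. We conclude that $\sigma\le A\tau+2\sqrt{\nu\tau}$. We also have $\operatorname{Re}\frac1{1-\lambda}\ge\tau/\sigma^2$. We claim that
$$\mathbb E_K\operatorname{Re}\frac{\lambda^{K+1}}{1-\lambda}\ge-\frac1{B^2}\operatorname{Re}\frac1{1-\lambda}.\tag{10}$$
At least one of the following cases applies.

1. $\sigma^2\le16\nu\tau$. Then $\operatorname{Re}\frac1{1-\lambda}\ge\frac1{16\nu}\ge K+1\ge\big|\frac{1-\lambda^{K+1}}{1-\lambda}\big|$. So the left side of (10) is nonnegative.
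2. $\sigma\le2A\tau$. The distance from $\lambda^{K+1}$ to $\{0,1\}$ is at most $\min\{2K\sigma,e^{-K\tau}\}$. These bounds sum to $O(\log A)$ over all powers of two $K$. So $\mathbb E_K\lambda^{K+1}$ is within $O(\log A)/I$ of $[0,1]$. The left side of (10) is therefore at least $-O(\log A)/(I\sigma)\ge-O(A\log A/I)\,\tau/\sigma^2$. This suffices, since $I=B^6$.

Integrate (10) against the spectral measure of $\zeta Q$ for $a_1$. This gives
$$\mathbb E_K\sum_{t>K}\zeta^t\langle a_1,Q^ta_1\rangle\ge-\frac1{B^2}\sum_{t\ge0}\zeta^t\langle a_1,Q^ta_1\rangle\ge-\frac1{B^2}.$$
Letting $\zeta\to1$ proves Step 2.

Averaging (7) over $K$ now gives $b-\varphi\ge\varphi^2/2-1/B$. □

## 4 Discussion and Open Problems

Assuming the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the best ratio of a randomized polynomial time algorithm for Link Building is $c^{-1}(\log\frac1c)^{-\log_2e\pm o(1)}$ as $c\to0$. Theorem 2 also implies that, under the UGC and P ≠ NP, there is no PTAS when $\alpha$ is a constant close enough to $1$.

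Our error terms vanish slowly, and the best ratio for a specific value such as $\alpha=0.85$ remains open. It would also be interesting to reach the bound of Theorem 1 with a combinatorial algorithm.
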